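# Learning Causal Circuits from the Outcome Alone: Optimal Query Complexity via Substitute Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner that may fix any subset of the variables of an unknown causal model, observes a single outcome, and must predict the effect of every intervention. This is the value injection model of Angluin, Aspnes, Chen and Wu. Earlier polynomial query bounds for bounded fan-in restrict the depth, the topology or the gates, or they assume an equivalence oracle. We remove these restrictions and determine the query complexity. For deterministic circuits with $n$ variables, alphabet size $s$ and fan-in $k\ge2$, it is $(\Theta(ns/k))^{k+1}$. For probabilistic circuits with fixed $s$, $k$ and accuracy, $\Theta(n^{k+1})$ distinct interventions are necessary and sufficient, each repeated polynomially often. With latent confounders confined to ordered blocks of size $b$, the answer is $\Theta(n^{b(k+1)})$. In contrast, c-components of size two can force exponentially many interventions. The upper bounds come from iterating the substitute interventions that Huang and Wu used to bound causal effects from biased data.

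## 1 Introduction

Many systems are easier to perturb than to inspect. A biologist may silence or activate many genes at once and still measure only one phenotype. Angluin et al. (2006) modeled this with *value injection queries*: the learner fixes some wires of a hidden acyclic circuit and sees its output. The goal is a circuit that behaves like the hidden one under all $(s+1)^n$ interventions. The difficulty is that a mechanism may reach the output only when many other variables are set in one particular way.

The number of queries needed at bounded fan-in has remained undetermined. For deterministic circuits, polynomial bounds are known at logarithmic depth (Angluin et al. 2006) and at bounded shortcut width (Angluin et al. 2008). For probabilistic circuits, they are known for Boolean alphabets at logarithmic depth (Angluin et al. 2009). These algorithms expose a gate along a single path to the output. Angluin et al. (2009) showed that such paths can attenuate the signal, and that they can miss it entirely once the alphabet has three symbols. To our knowledge, the literature gives no polynomial query bound for general Boolean circuits of fan-in two.

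Our starting point is an idea from causal bandits. Huang and Wu (2024) bound an effect that they cannot compute by writing it as a mixture of *substitute interventions* on a larger set of variables. We iterate this substitution until every variable is fixed, at which point the outcome is known. This gives a causal bound around an arbitrary table of predictions, even one that no causal model produces. Applied to the median of the surviving hypotheses, the bound tells the learner which interventions to perform.

The paper makes three contributions.

1. We determine the query complexity of deterministic circuits of arbitrary depth and topology. For $k\ge2$ and $n\ge12(k+1)$, it lies between $(ns/(108k))^{k+1}$ and $(6ns/k)^{k+1}$.
2. For probabilistic models of confounding width $b$, we prove that the optimal number of distinct interventions is $\Theta(n^{b(k+1)})$. With a logarithmic factor more interventions, it suffices to measure each to precision $\tilde\Omega(\varepsilon/n)$. For $s\ge3$, this precision is also optimal up to logarithms.
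3. We show that polynomial learning can fail under pairwise confounding, and also under selection bias, even when the graph is known.

Two qualifications apply. Our learners are not efficient in time, as one expects from the NP-hardness result of Angluin et al. (2006). Also, if every repetition of an intervention is charged separately, our probabilistic upper and lower bounds differ by a factor $\tilde O(n^2)$.

## 2 Background

Let $\mathbf V$ be a set of $n$ variables over $\Sigma=\{0,\dots,s-1\}$, where $s\ge2$. Let $Y\in\mathbf V$ be the outcome.

**Definition 1 (Structural Causal Model (Pearl 2009)).** A model $M$ computes each $V\in\mathbf V$ as a function of its parents $Pa(V)\subseteq\mathbf V$ and of some exogenous variables. The exogenous variables are mutually independent, and the parent relation is acyclic. The fan-in of $M$ is $\max_V|Pa(V)|$.

Two variables that share an exogenous input are joined by a bidirected edge. The connected components of these edges are the *c-components* (Tian and Pearl 2002).

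**Definition 2 (Confounding Width).** A model has width at most $b$ if $\mathbf V$ has an ordered partition into blocks $\mathbf K_1,\dots,\mathbf K_\ell$ of size at most $b$ such that:

- different blocks share no exogenous variable;
- the parents of each variable in $\mathbf K_i$ lie in $\mathbf K_1\cup\dots\cup\mathbf K_i$.

We write $\mathcal M(n,s,k,b)$ for the models of fan-in at most $k$ and width at most $b$, and we fix one such partition for each model. Width one gives exactly the probabilistic circuits of Angluin et al. (2009), that is, causal Bayesian networks without confounding. Models without exogenous variables form the class $\mathcal D(n,s,k)$ of deterministic circuits.

**Value Injection Queries.** An *intervention* $\mathbf x$ is a partial assignment to $\mathbf V$. The variables it does not assign are *free*. For $B\subseteq\Sigma$, write
$$\mu_M(\mathbf x,B)=P_M(Y\in B\mid do(\mathbf x)).$$
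A *sample* at $\mathbf x$ is one independent draw of $Y$ under $do(\mathbf x)$. A *$\tau$-query* at $\mathbf x$ returns an arbitrary distribution within total variation distance $\tau$ of the law of $Y$, in the manner of statistical queries (Kearns 1998). We call $\tau$ the tolerance, and we call a $0$-query *exact*.

By Hoeffding's inequality and a union bound over events, $T$ such queries can be simulated with failure probability at most $\delta$ using
$$\left\lceil \frac{\ln(2^{s+1}T/\delta)}{2\tau^2}\right\rceil \tag{1}$$
samples each. Conversely, one exact query simulates any number of samples at the same intervention. A lower bound on exact queries therefore bounds the number of distinct interventions of any sampling learner. For deterministic circuits, a sample is an exact query.

**Learning Goal.** The learner knows $\mathbf V,Y,s,k,b$. It does not know the graph or the blocks. It *$\varepsilon$-learns* $M$ if it returns $\hat M$ with $\|\mu_{\hat M}-\mu_M\|_\infty\le\varepsilon$. This says that the laws of $Y$ are $\varepsilon$-close in total variation under every intervention. We assume neither faithfulness nor positivity.

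## 3 Related Works

**Learning Circuits by Injecting Values.** Angluin et al. (2006) learned deterministic circuits of constant fan-in and logarithmic depth. They proved that unbounded depth together with unbounded fan-in requires exponentially many queries. For constant fan-in and unbounded depth, they proved NP-hardness and gave an algorithm that also uses equivalence queries. Angluin et al. (2008) obtained $(ns)^{O(k+w)}$ queries for circuits of shortcut width $w$. Angluin et al. (2009) treated Boolean probabilistic circuits of logarithmic depth, and introduced stronger function injection queries for larger alphabets. Angluin, Aspnes and Reyzin (2010) found the optimal number of exact queries for independent cascade networks. Our bounds cover all gates, depths and topologies using value injection alone.

**Learning and Bounding Causal Effects.** Acharya et al. (2018) learn a model on a known graph, with bounded fan-in and bounded c-components, from $O(\log n)$ interventions. Their learner observes every variable. Theorem 6 shows that the same assumptions allow an exponential lower bound when only $Y$ is observed. Huang and Wu (2024) use c-factors and substitute interventions to bound effects from biased offline data on a known graph. We use these two ingredients to choose experiments on an unknown graph.

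**Sources of the Techniques.** Angluin et al. (2006, 2009) showed that a hypothesis whose gates are locally correct for the target is globally correct. Theorem 1 reverses these roles and allows an arbitrary table. Passing a signal through a chain of logical tests, as our lower bound does, also goes back to their hardness constructions. Halving (Littlestone 1988) was combined with membership-query certificates by Hegedüs (1995) and Hellerstein et al. (1996). That method multiplies the certificate size by the logarithm of the class size, whereas our algorithm adds the two. Lemma 3(b) is the standard elliptical potential argument (Abbasi-Yadkori, Pál and Szepesvári 2011; Russo and Van Roy 2013).

## 4 Algorithm Framework

The learner keeps a set of complete hypotheses, whose vote defines a table $F$ of predictions. It also keeps a set of local mechanisms that have not yet been refuted.

Each local mechanism asserts that certain interventions equal a mixture of their substitutes. If $F$ violates an assertion of a surviving mechanism, the learner measures the few interventions involved. There are two cases:

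- The measurements contradict $F$. Then half of the hypotheses are discarded.
- The measurements confirm $F$. Then the mechanism is refuted, and it stays refuted when $F$ later changes.

When no violation remains, $F$ approximately satisfies the assertions of the true mechanisms. The next section shows that $F$ is then accurate everywhere.

## 5 Deriving Causal Bounds from Substitute Interventions

### 5.1 Substituting for One C-factor

A *cell* is a pair $c=(\mathbf W,\mathbf p)$, where $1\le|\mathbf W|\le b$ and $\mathbf p$ assigns at most $bk$ variables outside $\mathbf W$. An intervention *matches* $c$ if it extends $\mathbf p$ and leaves $\mathbf W$ free. The number $N$ of cells satisfies
$$N\le n^b\big((n-1)s+1\big)^{bk}\le n^b(ns)^{bk}. \tag{2}$$

We call $c$ a *cell of $M$* if $\mathbf W$ lies in a block $\mathbf K$ of $M$ and $\mathbf p$ assigns exactly the variables $(\mathbf K\cup Pa(\mathbf W))\setminus\mathbf W$. There are at most $b-|\mathbf W|+k|\mathbf W|\le bk$ such variables. The *kernel* of this cell is
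$$Q_c(\mathbf w)=P_M(\mathbf w\mid do(\mathbf p)),$$
which is the c-factor $Q[\mathbf W]$ evaluated at $\mathbf p$.

**Lemma 1 (Substitution Rule).** If $c=(\mathbf W,\mathbf p)$ is a cell of $M$ and $\mathbf x$ matches $c$, then for every $B$,
$$\mu_M(\mathbf x,B)=\sum_{\mathbf w\in\Sigma^{\mathbf W}}Q_c(\mathbf w)\,\mu_M(\mathbf x\cup\mathbf w,B).$$

Replacing this mixture by its smallest and largest terms gives a bound of the kind used by Huang and Wu. We keep the weights as unknowns instead. The same weights serve every matching intervention, so exponentially many identities constrain one vector of dimension at most $d:=s^b$.

### 5.2 Bounding All Interventions at Once

A *predictor* is any function $F(\mathbf x,B)\in[0,1]$ such that $F(\mathbf v,B)=\mathbb 1[v_Y\in B]$ whenever $\mathbf v$ assigns all of $\mathbf V$. For $\mathbf x$ matching $c=(\mathbf W,\mathbf p)$, define
$$\phi_F(c,\mathbf x,B)=\big(F(\mathbf x\cup\mathbf w,B)-F(\mathbf x,B)\big)_{\mathbf w\in\Sigma^{\mathbf W}}.$$
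The entries of this vector lie in $[-1,1]$. Lemma 1 says that $\langle Q_c,\phi_{\mu_M}(c,\mathbf x,B)\rangle=0$.

**Theorem 1 (Causal Bound from Iterated Substitution).** Let $F$ be a predictor. Suppose that $|\langle Q_c,\phi_F(c,\mathbf x,B)\rangle|\le\rho$ for every cell $c$ of $M$, every matching $\mathbf x$ and every $B$. Then, for all $\mathbf x$ and $B$,
$$F(\mathbf x,B)-n\rho\le\mu_M(\mathbf x,B)\le F(\mathbf x,B)+n\rho.$$

All proofs are in the Appendix.

## 6 Query Learning with Causal Bounds

### 6.1 Halve-or-Cut for Deterministic Circuits

In a deterministic circuit, a local mechanism is a triple $(V,\mathbf p,\sigma)$. It asserts that $V$ takes the value $\sigma$ whenever $\mathbf p$ is imposed and $V$ is free.

**Algorithm 1: Deterministic Halve-or-Cut**

1. Let $\mathcal H=\mathcal D(n,s,k)$. Mark as live every triple $(V,\mathbf p,\sigma)$ in which $\mathbf p$ assigns at most $k$ variables other than $V$.
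2. For each $\mathbf x$, let $F(\mathbf x)$ be a most frequent output of the circuits in $\mathcal H$.
3. Find a live triple and an $\mathbf x$ matching $(\{V\},\mathbf p)$ with $F(\mathbf x)\ne F(\mathbf x\cup\{V=\sigma\})$. If there is none, return a circuit in $\mathcal H$ whose behavior is $F$.
4. Query both interventions, and delete the inconsistent circuits from $\mathcal H$. If the two answers differ, mark the triple as dead. Go to step 2.

**Theorem 2 (Queries for Deterministic Circuits).** For $1\le k\le n$, Algorithm 1 learns the behavior of every circuit in $\mathcal D(n,s,k)$ exactly. It uses at most
$$4ns\,(ens/k)^k\le(6ns/k)^{k+1}$$
queries.

### 6.2 Halve-or-Cut for Probabilistic and Confounded Models

Kernels now range over a simplex. We replace the plurality by a median, and we refute kernels by linear cuts.

**Algorithm 2: Halve-or-Cut**

*Parameters:* $\rho=\varepsilon/(3n)$, a cut width $\lambda\in(0,\rho)$, and $\tau=\lambda/6$.

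1. Let $\mathcal H$ be a finite $\tau$-cover of $\mathcal M(n,s,k,b)$ (Lemma 2 in the Appendix). For each cell $c=(\mathbf W,\mathbf p)$, let $\mathcal Q_c$ be the set of all distributions on $\Sigma^{\mathbf W}$.
2. Let $F$ be a pointwise median of the functions $\mu_{M'}$, $M'\in\mathcal H$.
3. Find a cell $c$, a vector $q\in\mathcal Q_c$, a matching $\mathbf x$ and a set $B$ such that $\phi=\phi_F(c,\mathbf x,B)$ satisfies $|\langle q,\phi\rangle|>\rho$. If there is none, return the $M'\in\mathcal H$ that minimizes $\|\mu_{M'}-F\|_\infty$.
4. Make $\tau$-queries at $\mathbf x$ and at every $\mathbf x\cup\mathbf w$. Let $\hat\mu(\mathbf z,B)$ denote the answer at $\mathbf z$.
5. *Halve.* If $|\hat\mu(\mathbf z,B)-F(\mathbf z,B)|>2\tau$ for one of these $\mathbf z$, delete from $\mathcal H$ every $M'$ with $|\mu_{M'}(\mathbf z,B)-\hat\mu(\mathbf z,B)|>2\tau$.
6. *Cut.* Otherwise, replace $\mathcal Q_c$ by $\{q'\in\mathcal Q_c:|\langle q',\phi\rangle|\le\lambda\}$.
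7. Go to step 2.

**Theorem 3 (Queries for Probabilistic Models).** Fix $s\ge2$ and $k,b\ge1$, and let $0<\varepsilon\le1/2$. Depending on the choice of $\lambda$, Algorithm 2 $\varepsilon$-learns every model in $\mathcal M(n,s,k,b)$ with either of the following costs:

- (a) $O\big(n^{b(k+1)}+n\log(1/\varepsilon)\big)$ queries of tolerance $\Omega\big((\varepsilon/n)^{d+1}\big)$;
- (b) $O\big(n^{b(k+1)}\log(n/\varepsilon)\big)$ queries of tolerance $\Omega\big(\varepsilon/(n\sqrt{\log(n/\varepsilon)})\big)$.

By (b) and Equation 1, $\tilde O(n^{b(k+1)+2}/\varepsilon^2)$ samples suffice with probability $1-\delta$. For $b=1$, the sample count is $\tilde O\big((ns)^{k+O(1)}/\varepsilon^2\big)$ even when $s$ and $k$ grow.

Here $\tilde O$ hides factors polylogarithmic in $ns/(\varepsilon\delta)$.

The learned model also supplies prior causal bounds for a bandit. For any reward in $[0,1]$ that is a function of $Y$, it gives an interval of width $2\varepsilon$ around the mean of every one of the $(s+1)^n$ arms.

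## 7 Lower Bounds

The bounds in this section apply to adaptive randomized learners that succeed with probability at least $2/3$. The learner may output an arbitrary table of predictions.

### 7.1 Optimality of the Query Count and the Tolerance

**Theorem 4 (Number of Queries).** Let $k\ge2$.

- (a) If $n\ge12(k+1)$, exact learning of $\mathcal D(n,s,k)$ requires at least $(ns/(108k))^{k+1}$ queries.
- (b) Let $\varepsilon\le1/24$ and $m=\lfloor n/(12b(k+1))\rfloor\ge1$. Then $\varepsilon$-learning $\mathcal M(n,s,k,b)$ requires at least $m^{b(k+1)}/3$ exact queries. A sampling learner requires at least $m^{b(k+1)}/(864\varepsilon^2)$ samples.

For fixed $s,k,b$ and $2^{-n}\le\varepsilon\le1/24$, Theorems 3(a) and 4(b) match up to a constant factor.

**Theorem 5 (Tolerance).** Let $s\ge3$, $k\ge2$, $\varepsilon\le1/8$ and $m=\lfloor n/2\rfloor-1\ge1$. Then $\varepsilon$-learning $\mathcal M(n,s,k,1)$ from $\tau$-queries requires at least $\frac13\,2^{\tau m/(4\varepsilon)}$ queries.

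A learner making $\mathrm{poly}(n/\varepsilon)$ queries therefore needs $\tau=O(\varepsilon\log(n/\varepsilon)/n)$. For $s\ge3$, Theorem 3(b) is thus optimal in the number of queries and in their tolerance at the same time, up to logarithms.

### 7.2 Limits under Confounding and Selection Biases

Confounding width cannot be replaced by the size of the c-components. Nor can the upper bound be extended to selected populations.

**Theorem 6 (Exponential Lower Bounds).** Let $\varepsilon<1/8$. Each of the following tasks requires $2^{\Omega(n)}$ exact queries, even for Boolean variables and a known graph of fan-in two:

- (a) $\varepsilon$-learning a model of depth $O(\log n)$ whose c-components have size at most two;
- (b) $\varepsilon$-learning the laws $P(Y\mid do(\mathbf x),S=1)$ from queries to these same laws, in an unconfounded model whose selection node $S$ has one parent and selects with probability at least $1/4$.

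## 8 Conclusion

Iterated substitute interventions turn local consistency into a bound on every causal effect. Combined with halving, they give the optimal number of value injection queries for circuits of bounded fan-in, at any depth and under bounded confounding width. One quantitative question remains. When repetitions are charged separately, the total number of samples lies between $\Omega(n^{b(k+1)}/\varepsilon^2)$ and $\tilde O(n^{b(k+1)+2}/\varepsilon^2)$, and we have not closed this gap.

# Appendix

## A Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\mathbf K$ be the block containing $\mathbf W$, and let $\mathbf U_{\mathbf K}$ be its exogenous inputs. Evaluate all interventions on the same exogenous values, and use subscripts to indicate the intervention.

Under $do(\mathbf x)$, every parent of $\mathbf W$ outside $\mathbf W$ is fixed by $\mathbf p$. Hence $\mathbf W_{\mathbf x}=\mathbf W_{\mathbf p}$, which is a function of $\mathbf U_{\mathbf K}$ with law $Q_c$.

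Under $do(\mathbf x\cup\mathbf w)$, all of $\mathbf K$ is fixed. Hence $Y_{\mathbf x\cup\mathbf w}$ does not depend on $\mathbf U_{\mathbf K}$, and it is independent of $\mathbf W_{\mathbf x}$.

Fixing variables at the values they already take changes nothing, so $Y_{\mathbf x}=Y_{\mathbf x\cup\mathbf w}$ on the event $\mathbf W_{\mathbf x}=\mathbf w$. Summing over $\mathbf w$ proves the lemma. ∎

**Proof of Theorem 1.** We show by induction that $|\mu_M(\mathbf x,B)-F(\mathbf x,B)|\le j\rho$ when $\mathbf x$ has $j$ free variables. For $j=0$, both values equal $\mathbb 1[x_Y\in B]$.

For $j>0$, let $\mathbf K_i$ be the first block with a free variable, and let $\mathbf W$ be its free part. Then $\mathbf x$ fixes all earlier blocks and $\mathbf K_i\setminus\mathbf W$. It therefore matches a cell $c=(\mathbf W,\mathbf p)$ of $M$. By Lemma 1,
$$\mu_M(\mathbf x,B)-F(\mathbf x,B)=\sum_{\mathbf w}Q_c(\mathbf w)\,(\mu_M-F)(\mathbf x\cup\mathbf w,B)+\langle Q_c,\phi_F(c,\mathbf x,B)\rangle.$$
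In absolute value, the sum is at most $(j-1)\rho$ by induction, and the last term is at most $\rho$ by assumption. ∎

## B Proof of Theorem 2

Write $y_M(\mathbf x)$ for the output of the target $M$. The target is never deleted from $\mathcal H$.

**Correctness.** Call $(V,\mathbf p,\sigma)$ *true* if $\mathbf p$ assigns exactly $Pa(V)$ and the gate of $V$ maps $\mathbf p$ to $\sigma$. For a true triple and a matching $\mathbf x$, we have $y_M(\mathbf x)=y_M(\mathbf x\cup\{V=\sigma\})$. So true triples stay live.

Suppose that step 3 finds no violation, and take any $\mathbf x$. Repeatedly fix the first free variable, in a topological order of $M$, to the value that its gate produces. Each such step uses a true triple, so it changes neither $y_M$ nor $F$. At the resulting full assignment, both functions equal the value assigned to $Y$. Hence $F=y_M$, and the algorithm returns a correct circuit.

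**Number of queries.** If the two answers in step 4 differ, a live triple dies. If they agree, then $F$ is wrong on at least one of them. The circuits giving the correct answer there are no more numerous than those voting for $F$, so $|\mathcal H|$ is at least halved.

Put $A=(en/k)^k\ge\sum_{j\le k}\binom nj$. There are at most $ns^{k+1}A$ triples. Also,
$$\log_2|\mathcal D(n,s,k)|\le n\big(\log_2A+s^k\log_2s\big)\le n\big(A+s^{k+1}\big)\le ns^{k+1}A.$$
Each round makes two queries, so the total is at most
$$4ns^{k+1}A=\frac{4k}{e}\Big(\frac{ens}{k}\Big)^{k+1}\le\Big(\frac{6ns}{k}\Big)^{k+1}.\qquad∎$$

## C Proof of Theorem 3

We first bound the size of the cover and the number of cuts in one cell.

**Lemma 2 (Cover).** There is a set $\mathcal H\subseteq\mathcal M(n,s,k,b)$ such that every model $M$ in the class has some $M'\in\mathcal H$ with $\|\mu_M-\mu_{M'}\|_\infty\le\tau$, and
$$\log_2|\mathcal H|\le(k+1)n\log_2n+n2^bs^{b(k+1)}\log_2(1+nd/\tau).$$

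*Proof.* There are at most $n^n$ ordered partitions and at most $n^{kn}$ choices of parent sets. These data determine the cells of a model. The kernels of these cells have at most $n2^bs^{bk}s^b$ entries in total.

Group the models by partition, by parent sets, and by the integers $\lfloor Q_c(\mathbf w)\,nd/\tau\rfloor$. Choose one model from each nonempty group. This gives the stated count.

Let $M$ and $M'$ lie in one group, with kernels $Q_c$ and $Q'_c$. Then $\|Q_c-Q'_c\|_1\le\tau/n$. For $\phi=\phi_{\mu_{M'}}(c,\mathbf x,B)$, Lemma 1 applied to $M'$ gives
$$|\langle Q_c,\phi\rangle|=|\langle Q_c-Q'_c,\phi\rangle|\le\tau/n.$$
Theorem 1 with $F=\mu_{M'}$ completes the proof. ∎

**Lemma 3 (Number of Cuts).** Let $q_1,\dots,q_r\in\mathbb R^d$ be probability vectors, and let $\phi_1,\dots,\phi_r\in[-1,1]^d$. Suppose that $|\langle q_t,\phi_t\rangle|>\rho$ for all $t$, and that $|\langle q_t,\phi_j\rangle|\le\lambda$ for all $j<t$.

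- (a) If $\lambda=\rho^{d+1}/(d+1)!$, then $r\le d$.
- (b) Let $J$ be the least positive integer with $2^J>(1+J^2/\rho^2)^d$, so that $J=O(d\log(d/\rho))$. If $\lambda=\rho/\sqrt J$, then $r<J$.

*Proof.* (a) Suppose that $r\ge d+1$. The matrix $(\langle q_t,\phi_j\rangle)_{t,j\le d+1}$ has rank at most $d$, and its entries lie in $[-1,1]$.

In its determinant, the identity permutation contributes more than $\rho^{d+1}$ in absolute value. Every other permutation uses an entry with $j<t$, so it contributes at most $\lambda$. There are fewer than $(d+1)!$ of these. The determinant is therefore nonzero, which contradicts the rank bound.

(b) Suppose that $r\ge J$, and put $G_t=\lambda^2I+\sum_{j<t}\phi_j\phi_j^\top$. For $t\le J$, we have $q_t^\top G_tq_t\le t\lambda^2\le\rho^2$. By Cauchy–Schwarz,
$$\rho^2<\langle q_t,\phi_t\rangle^2\le(q_t^\top G_tq_t)(\phi_t^\top G_t^{-1}\phi_t),$$
so $\phi_t^\top G_t^{-1}\phi_t>1$. Hence
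$$\det G_{t+1}=(1+\phi_t^\top G_t^{-1}\phi_t)\det G_t>2\det G_t.$$
The trace of $G_{J+1}$ is at most $d(\lambda^2+J)$. By the AM–GM inequality,
$$2^J\lambda^{2d}\le\det G_{J+1}\le(\lambda^2+J)^d.$$
This gives $2^J\le(1+J^2/\rho^2)^d$, contrary to the choice of $J$. ∎

We now analyze Algorithm 2. Let $M$ be the target, and let $M^*$ be a member of the initial cover within distance $\tau$ of $M$.

**Halving rounds.** Every answer is within $\tau$ of $\mu_M$, and hence within $2\tau$ of $\mu_{M^*}$. So $M^*$ is never deleted.

Suppose that $\hat\mu(\mathbf z,B)>F(\mathbf z,B)+2\tau$. Then step 5 deletes every $M'$ with $\mu_{M'}(\mathbf z,B)\le F(\mathbf z,B)$, which is at least half of $\mathcal H$. The opposite case is symmetric. So there are at most $\log_2|\mathcal H|$ halving rounds, where $|\mathcal H|$ is the initial size.

**Cutting rounds.** In such a round, $|F(\mathbf z,B)-\mu_M(\mathbf z,B)|\le3\tau$ at every queried $\mathbf z$. If $c$ is a cell of $M$, Lemma 1 gives
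$$|\langle Q_c,\phi\rangle|=|\langle Q_c,\phi-\phi_{\mu_M}(c,\mathbf x,B)\rangle|\le6\tau=\lambda.$$
So $Q_c$ remains in $\mathcal Q_c$ throughout.

For any cell, list the pairs $(q,\phi)$ of its cutting rounds in order, padding them with zeros to dimension $d$. Each $q$ survived all earlier cuts of that cell. The list therefore satisfies the hypotheses of Lemma 3, however $F$ changed between the rounds.

**Correctness.** The median $F$ is a predictor, because all models agree on full assignments. At termination, no surviving kernel has a violation. Theorem 1 therefore gives $\|F-\mu_M\|_\infty\le n\rho$.

The output $\hat M$ is at least as close to $F$ as $M^*$ is. Hence
$$\|\mu_{\hat M}-\mu_M\|_\infty\le(n\rho+\tau)+n\rho\le3n\rho=\varepsilon.$$

**Number of queries.** Each round makes at most $d+1$ queries. The two choices of $\lambda$ in Lemma 3 give totals of at most
$$(d+1)\big(Nd+\log_2|\mathcal H|\big)\qquad\text{and}\qquad(d+1)\big(NJ+\log_2|\mathcal H|\big),$$
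respectively. For fixed $s,k,b$, Equation 2 gives $N=O(n^{b(k+1)})$. Lemma 2 gives $\log_2|\mathcal H|=O(n\log(n/\varepsilon))$ under either choice. With $\tau=\lambda/6$, this proves (a) and (b).

The sample bounds follow by multiplying the second total by Equation 1, with $\tau^{-2}=324\,n^2J/\varepsilon^2$. For $b=1$ and growing $s$ and $k$, use $d=s$, $N\le n(ns)^k$, $J=O(s\log(ns/\varepsilon))$ and the explicit bound in Lemma 2. ∎

## D Proof of Theorem 4

All our lower bounds on queries use the following standard argument.

**Lemma 4 (Hidden Alternative).** Let $M_\varnothing$ and $M_\theta$, for $\theta$ in a finite set $\Theta$, satisfy $\|\mu_{M_\theta}-\mu_{M_\varnothing}\|_\infty>2\varepsilon$. Say that $\mathbf x$ *exposes* $\theta$ if the laws of $Y$ under $do(\mathbf x)$ in these two models are more than $\tau$ apart. Suppose that every $\mathbf x$ exposes at most a fraction $\beta$ of $\Theta$. Then $\varepsilon$-learning requires at least $1/(3\beta)$ queries of tolerance $\tau$.

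*Proof.* Run a learner that makes at most $T$ queries on the exact answers of $M_\varnothing$. By averaging, some $\theta$ is exposed with probability at most $T\beta$.

For the target $M_\theta$, let the oracle give the answer of $M_\varnothing$ unless the query exposes $\theta$. This is a valid $\tau$-oracle. With shared randomness, the two runs coincide until $\theta$ is exposed.

The output is within $\varepsilon$ of $\mu_{M_\varnothing}$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. Hence $T\beta\ge1/3$. ∎

### D.1 A Lock That Interventions Cannot Bypass

Read the symbol $0$ as false and every other symbol as true. Logical gates output $0$ or $1$.

A *group* consists of $m$ keys $Z_1,\dots,Z_m$ and $m$ helpers $H_1,\dots,H_m$. They have no parents and equal $0$ when free, so the intervention determines their values. Each group carries the clauses
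$$Z_j\Rightarrow H_j\quad(j\le m),\qquad H_j\Rightarrow H_{j+1}\quad(j<m),\qquad H_j\Rightarrow\neg Z_{j+1}\quad(j<m).$$
If these clauses hold, at most one key of the group is true. Conversely, if only $Z_j$ is true, the clauses are satisfied by making $H_i$ true exactly for $i\ge j$.

The *lock* has an input $D_0$ and one stage for each clause of each group. If the $t$-th clause is $\ell_t\vee\ell'_t$, its stage is
$$A_t=D_{t-1}\wedge\ell_t,\qquad A'_t=D_{t-1}\wedge\ell'_t,\qquad D_t=A_t\vee A'_t.$$
The output of the last stage, $D_{\rm out}$, is the only parent of $Y$. All these gates have fan-in two. A group and its stages use at most $11m$ variables. The lock has two properties.

- If all clauses hold and no lock variable is fixed, then $D_{\rm out}$ has the truth value of $D_0$.
- If clause $t$ fails, then each of $A_t$ and $A'_t$ is either fixed by the intervention or equal to $0$. So $D_{\rm out}$ is determined by the intervention, whatever mechanism feeds $D_0$.

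In all constructions below, unused variables are isolated constants.

### D.2 Deterministic Circuits

Let $m=\lfloor n/(12(k+1))\rfloor$. Use $k+1$ groups, with keys $Z^a_j$ for $0\le a\le k$. Add candidate variables $W_1,\dots,W_m$ and gates
$$T_j=\mathbb 1[\,W_j=Z^0_j\ne0\,].$$
Let $D_0$ be the OR of the $T_j$, computed by a binary tree, and let $Y$ copy $D_{\rm out}$. This uses at most $11m(k+1)+3m\le n$ variables.

In $M_\varnothing$, every $W_j$ is the constant $0$. A secret $\theta=((j_a,\sigma_a))_{a=0}^k$ selects one key and one nonzero symbol in each group. In $M_\theta$, the variable $W_{j_0}$ has parents $Z^1_{j_1},\dots,Z^k_{j_k}$. It equals $\sigma_0$ if they equal $\sigma_1,\dots,\sigma_k$, and it equals $0$ otherwise. Nothing else changes.

Say that $\mathbf x$ *opens* $\theta$ if all clauses hold and $Z^a_{j_a}=\sigma_a$ for every $a$. An intervention opens at most one secret. If $\mathbf x$ does not open $\theta$, one of the following cases applies.

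1. A clause fails. Then the lock hides $D_0$.
2. $Z^a_{j_a}\ne\sigma_a$ for some $a\ge1$. Then $W_{j_0}$ is the same in both models.
3. $Z^0_{j_0}\ne\sigma_0$. Then the values $0$ and $\sigma_0$ of $W_{j_0}$ give the same value to its only child $T_{j_0}$.

In each case $Y$ is the same in $M_\theta$ and $M_\varnothing$.

An intervention that opens $\theta$ and fixes only keys and helpers gives $Y=1$ in $M_\theta$ and $Y=0$ in $M_\varnothing$. Lemma 4 with $\tau=0$ therefore gives at least $\frac13(m(s-1))^{k+1}$ queries.

Finally, $m\ge n/(36k)$, $s-1\ge s/2$ and $3\le(3/2)^{k+1}$. This proves (a).

### D.3 Probabilistic Models of Width $b$

Use $b(k+1)$ groups, with keys $Z^{i,a}_j$ for $1\le i\le b$ and $0\le a\le k$. Add candidates $W_{i,j}$ and gates $T_{i,j}=W_{i,j}\wedge Z^{i,0}_j$ for $j\le m$. Let $D_0$ be the parity of all $T_{i,j}$, computed by a binary tree. Let
$$Y\sim\mathrm{Bernoulli}\big(\tfrac12+6\varepsilon\,\mathbb 1[D_{\rm out}\ne0]\big).$$
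This uses at most $11mb(k+1)+3mb\le n$ variables.

In $M_\varnothing$, the candidates are independent fair bits. A secret $\theta=(j_{i,a})$ selects one key in each group, so there are $L=m^{b(k+1)}$ secrets.

In $M_\theta$, an exogenous vector $(U_1,\dots,U_b)$ is uniform among the bit strings of odd parity. The candidate $W_{i,j_{i,0}}$ has the $k$ parents $Z^{i,a}_{j_{i,a}}$ with $a\ge1$. It equals $U_i$ if they are all true, and it equals a private fair bit otherwise. These $b$ candidates form one block, so $M_\theta\in\mathcal M(n,s,k,b)$.

Say that $\mathbf x$ opens $\theta$ if all clauses hold and all selected keys are true. Again $\mathbf x$ opens at most one secret. Suppose that it does not open $\theta$.

- If a clause fails, the lock hides $D_0$.
- Otherwise some selected key $Z^{i,a}_{j_{i,a}}$ is false. If $a\ge1$, the candidate does not use $U_i$. If $a=0$, its only child ignores it. The other $b-1$ coordinates of $U$ are independent fair bits. So the $T_{i,j}$ have the same joint law as in $M_\varnothing$.

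In both cases $Y$ has the same law in the two models.

Now let $\mathbf x$ open $\theta$ and fix only keys and helpers. Then $D_0=1$ in $M_\theta$, while $D_0$ is a fair bit in $M_\varnothing$. The means of $Y$ differ by $3\varepsilon$. Lemma 4 gives at least $L/3$ exact queries.

For the sample bound, consider a learner that draws at most $T$ samples. Under $M_\varnothing$, some $\theta$ is opened by at most $T/L$ samples in expectation.

Whenever the two laws of $Y$ differ, they are Bernoulli with means $p,q\in[\frac12,\frac12+6\varepsilon]\subseteq[\frac12,\frac34]$. Their KL divergence is at most
$$\frac{(p-q)^2}{q(1-q)}\le192\varepsilon^2.$$

The divergence between two transcript laws equals the sum, over interventions, of the expected number of samples times the divergence of one sample (Lattimore and Szepesvári 2020, Lemma 15.1). Here it is at most $192\varepsilon^2T/L$.

Success on both models forces total variation distance at least $1/3$ between the transcripts. By Pinsker's inequality, their divergence is then at least $2/9$. Hence $T\ge L/(864\varepsilon^2)$. ∎

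## E Proof of Theorem 5

Name two symbols *token* and *win*, and treat every other symbol as *dead*. Use parentless keys $Z_1,\dots,Z_m$, read as bits and equal to $0$ when free. Use a chain $D_0,\dots,D_m$, where $D_0$ is the constant token, and let $Y=\mathbb 1[D_m=\text{win}]$. Put $\gamma=4\varepsilon/m$.

In all models, $D_j$ is dead if $D_{j-1}$ is dead, and $D_j$ is win if $D_{j-1}$ is win. In $M_\varnothing$, a token always becomes dead. In $M_\theta$, for $\theta\in\{0,1\}^m$, a token at $D_{j-1}$ behaves as follows:

- If $Z_j\ne\theta_j$, it becomes dead.
- If $Z_j=\theta_j$, it becomes win with probability $\gamma$ and otherwise stays a token.

Under $do(\mathbf Z=\theta)$, the model $M_\varnothing$ gives $Y=0$. The model $M_\theta$ gives $Y=1$ with probability
$$1-(1-\gamma)^m\ge1-e^{-4\varepsilon}\ge4\varepsilon-8\varepsilon^2\ge3\varepsilon.$$

Now fix any $\mathbf x$. Let $D_i$ be the last chain variable that it fixes, with $i=0$ if it fixes none. The two laws of $Y$ agree unless $Y$ is free and $D_i$ is a token.

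In that case they differ by at most $\gamma r$, where $r$ is the number of consecutive indices $j=i+1,i+2,\dots$ with $Z_j=\theta_j$. The index $i$ and the key values depend only on $\mathbf x$. So $r>\tau/\gamma$ for at most a fraction $2^{-\tau/\gamma}$ of the secrets. Lemma 4 with $\beta=2^{-\tau m/(4\varepsilon)}$ completes the proof. ∎

## F Proof of Theorem 6

In both parts, the keys $Z_j$ are parentless and equal to $0$ when free. The secret $\theta$ ranges over $\{0,1\}^m$.

**(a) Confounded pairs.** Let $m=\lfloor(n+1)/4\rfloor\ge2$, and take indices modulo $m$. Let $U_j$ and $R_j$ be independent exogenous fair bits. In $M_\theta$, set
$$A_j=\begin{cases}U_j&\text{if }Z_j=\theta_j,\\ R_j&\text{otherwise,}\end{cases}\qquad C_j=A_j\oplus U_{j-1}.$$
Let $Y=\bigoplus_jC_j$ be computed by a balanced binary tree. In $M_\varnothing$, set $A_j=R_j$ always. All these models are compatible with one graph on $4m-1$ variables. Its nontrivial c-components are the pairs $\{A_j,C_{j+1}\}$.

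In $M_\varnothing$, the free $C_j$ are independent fair bits under every intervention. We claim that the same holds in $M_\theta$ whenever the key values differ from $\theta$.

Let $I$ be a nonempty set of indices of free $C_j$. The parity $\bigoplus_{j\in I}C_j$ is an affine function of the exogenous bits over $\mathbb F_2$.

- If $I$ is not the whole cycle, choose $j\in I$ with $j-1\notin I$. Then $U_{j-1}$ occurs in the parity exactly once.
- If $I$ is the whole cycle, choose $j$ with $Z_j\ne\theta_j$. Then $U_j$ occurs only through $C_{j+1}$.

So every such parity is unbiased, which proves the claim. The law of $Y$ depends only on the joint law of the $C_j$ and on the intervention. Each intervention therefore exposes at most one secret.

Under $do(\mathbf Z=\theta)$, we have $Y=0$ in $M_\theta$, while $Y$ is a fair bit in $M_\varnothing$. Lemma 4 gives at least $2^m/3$ exact queries.

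**(b) Selection bias.** Let $m=\lfloor(n-1)/2\rfloor\ge1$. Let $Y$ be a fair bit, and write $D_0=Y$. In $M_\theta$, set
$$D_j=D_{j-1}\wedge\mathbb 1[Z_j=\theta_j]\qquad(1\le j\le m).$$
In $M_\varnothing$, set $D_j=0$ for $j\ge1$. In all models, $P(S=1\mid D_m)=\frac14+\frac12D_m$.

If $Z_j\ne\theta_j$ for some $j$, then $D_j$ is constant, whether it is fixed or free. So $S$ is independent of $Y$, as it always is in $M_\varnothing$. Each intervention therefore exposes at most one secret.

Under $do(\mathbf Z=\theta)$, the probability that $Y=1$ given $S=1$ is $3/4$ in $M_\theta$ and $1/2$ in $M_\varnothing$. The proof of Lemma 4 applies unchanged to these conditional laws, and it gives at least $2^m/3$ exact queries. ∎
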